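# Can a Q-table Replace the Replay Buffer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning has two well-known advantages: it stores only a table of values, and it is *off-policy*, so it can learn from episodes that others have played. Known off-policy guarantees assume that the data keep returning to each relevant state-action pair. We ask whether the two advantages are compatible when the data cover every pair but arrive in an arbitrary order.

We prove that they are not. In an episodic MDP with $S$ states, $A$ actions and $H$ steps, extracting an $\varepsilon$-optimal policy in one pass over a log takes $\tilde\Theta(SAH\min\{S,H^3/\varepsilon^2\})$ bits, however long the log is. Thus no algorithm beats the smaller of a transition model and a buffer of raw samples. We also determine what replaying the log is worth. For fixed $H$ and any number $p<H$ of passes, the space needed is $\tilde\Theta(SA\min\{S,\varepsilon^{-2/p}\})$. It falls to the size of a Q-table only at $p=H$.

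## 1 Introduction

Jin, Allen-Zhu, Bubeck and Jordan [7] showed that Q-learning with an exploration bonus attains $\sqrt T$ regret in $O(SAH)$ space, whereas a transition model occupies $O(S^2AH)$. Later algorithms reach the minimax regret in the same space [9, 21]. An agent that collects its own data therefore loses little by discarding each transition after one update.

Their analysis depends on the order of the data. The learning rate $(H+1)/(H+t)$ forgets early updates, which were made before the values at later steps were accurate. This is harmless because the agent revisits the pairs that matter. A log recorded by others need not revisit anything: one team may test the first decision of a process, and another may later test the second. A model-based learner is indifferent to this order, which raises two questions:

**Can a model-free algorithm learn from off-policy data in any order?**
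If not, **how much must it store, and how much does replay [11] help?**

We answer both for all algorithms, with no restriction on the update rule or on computation. Table 1 summarizes the bounds.

| **Method** | **Passes** | **Space** |
|---|---|---|
| Transition model | $1$ | $S^2AH$ |
| Buffer of raw samples | $1$ | $SAH\cdot m_1$ |
| Backward induction on a Q-table | $H$ | $SAH$ |
| Algorithm 1 (Theorem 2) | $p$ | $SAH\min\{S,\,H^{1-1/p}m_p\}$ |
| Lower bound (Theorem 1) | $p<H$ | $SAH\min\{S,\,m_p\}$ |

Table 1: Space needed for an $\varepsilon$-optimal policy, where $m_p=(H^3/\varepsilon^2)^{1/p}$. The number $p$ is fixed and logarithmic factors are omitted.

The results have two practical readings:

1. Good coverage does not justify discarding data. The one-pass lower bound uses just two datasets, each from a fixed and known policy, placed one after the other.
2. Passes can be traded for buffer size. Up to factors of $H$, a second pass replaces the buffer size per pair by its square root, a third by its cube root, and so on.

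### 1.1 Related Work

**Off-policy Q-learning.** Finite-sample analyses assume a bounded covering time [3], a behavior chain with bounded mixing or hitting time [10, 15], or independent episodes from one policy [16]. Each assumption makes coverage recur. Sun et al. [19] separate model-free from model-based learning in large structured state spaces, by restricting how the learner observes states. We restrict only memory. We know of no earlier lower bound above the size of a Q-table for learning from a tabular log.

**Variance reduction.** Our upper bound is a streaming arrangement of variance-reduced value iteration [8, 17, 18], and the recentering idea belongs to that work. We add the accounting in passes and a short analysis. The main contribution is the lower bound, which shows that this idea is essentially the best use of memory.

**Streaming.** Tradeoffs with exponent $1/p$ are known for selection [13] and for sampling random walks [1]. Presenting the data against the direction of the computation is the standard device of pointer chasing [5, 14], and the $1/\varepsilon^2$ cost of sketching one inner product is classical [6]. Our "pointer" is a whole value function, passed through a nonlinear map, and we control it with Marton's coupling [12]. Placing hard decisions in series to gain factors of $H$ follows the lower bound of [7]; see also [2].

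## 2 Preliminary

We use the episodic MDP of [7]. It has kernels $\mathbb P_h(\cdot|x,a)$ and deterministic rewards $r_h(x,a)\in[0,1]$ for $h\in[H]$, all unknown. A policy chooses an action for each state and step. We write $V^\pi_h,V^\star_h,Q^\star_h$ for the usual value functions, and $\mathbb P_hU$ and $\mathbb V_hU$ for the mean and variance of $U$ at the next state. With $\Delta_h(x,a):=V^\star_h(x)-Q^\star_h(x,a)\ge0$, we have

$$V^\star_h(x)-V^\pi_h(x)=\mathbb E_\pi\Big[\sum_{h'\ge h}\Delta_{h'}(x_{h'},a_{h'})\,\Big|\,x_h=x\Big].\tag{2.1}$$

A *log* is a finite sequence of complete episodes. Its initial states and actions are chosen by an arbitrary rule that may depend on the past. Next states are drawn from the MDP, and nothing is reordered or deleted afterwards. The log is *$N$-covering* if, almost surely, every triple $(x,a,h)$ occurs at least $N$ times.

A *$p$-pass learner with $M$ bits* reads the log $p$ times, one transition at a time, and keeps $M$ bits between transitions. It may toss coins and compute without limit, and it is told when a pass ends. It then outputs a policy $\hat\pi$. The learner is *$\varepsilon$-accurate* if there is an $N$ such that, for every MDP and every $N$-covering log,

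$$\mathbb E\max_x\big[V^\star_1(x)-V^{\hat\pi}_1(x)\big]\le\varepsilon .$$

For $\varepsilon\in(0,H]$, let $M_p$ be the least memory of such a learner, and set

$$\iota:=\log(10SAH^2/\varepsilon),\qquad m_p:=(H^3/\varepsilon^2)^{1/p}.$$

The letter $C$ denotes absolute constants that may change from line to line. Since $\iota>2$, constants can be absorbed into powers of $\iota$.

## 3 Main Results

**Space lower bound.** The first theorem holds for every $N$, so more data cannot make up for missing memory.

**Theorem 1.** *There is an absolute constant $c$ such that, if $A\ge3$, $1\le p\le H-1$, $S\ge\iota^c$ and $m_p\ge H\iota^c$, then*
$$M_p\ \ge\ \iota^{-cp}\,SAH\min\{S,m_p\}.$$

For $p=1$, the condition on $m_p$ says only that $\varepsilon\le H\iota^{-c/2}$. For any fixed $p<H$, the bound reaches the size of a transition model once $\varepsilon$ is polynomially small.

**Replay with a small buffer.** Algorithm 1 uses the stream to back up the values from the previous pass. It uses a buffer only to back up the *change* in those values.

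---
**Algorithm 1** Value iteration with a buffer of $b\le n$ samples per triple

1. Initialize $V^0\equiv0$.
2. **For** pass $j=1,\dots,p$:
   - For each $(x,a,h)$, let $x'_1,\dots,x'_n$ be the next states on its visits $(j-1)n+1,\dots,jn$. While reading the log, store $r_h(x,a)$, the average $\mu_h(x,a)=\frac1n\sum_{i\le n}V^{j-1}_{h+1}(x'_i)$, and the histogram of $x'_1,\dots,x'_b$.
   - After the pass, set $V^j_{H+1}\equiv0$. For $h=H,\dots,1$, set
$$Q^j_h(x,a)=r_h(x,a)+\mu_h(x,a)+\frac1b\sum_{i\le b}(V^j_{h+1}-V^{j-1}_{h+1})(x'_i),\qquad V^j_h(x)=\max_aQ^j_h(x,a).$$
3. Output the greedy policy of $Q^p$.
---

**Theorem 2.** *There is an absolute constant $c$ such that, for $1\le p\le H$, Algorithm 1 with $n=\lceil c\iota H^3/\varepsilon^2\rceil$ and $b=\lceil c\iota H(H/\varepsilon)^{2/p}\rceil$ is $\varepsilon$-accurate on $pn$-covering logs. Consequently,*
$$M_p=O\big(\iota^2SAH\min\{S,H^{1-1/p}m_p\}\big).$$
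*Moreover, $M_H=O(\iota SAH)$.*

For one pass, Theorems 1 and 2 agree in all of $S,A,H,\varepsilon$, up to logarithms. For fixed $2\le p<H$, they agree in $S,A,\varepsilon$ and differ by at most $H^{1-1/p}$. We do not know whether that factor is necessary, or whether the loss $\iota^{cp}$ can be removed when $p$ grows.

### 3.1 From PAC Guarantee to Regret

Suppose the agent reads a log once with $M$ bits, and then plays $K$ episodes as in [7] with unlimited memory. Let $T=KH$. By Theorem 2 with $\varepsilon=1/K$, a long log and $\tilde O(S^2AH)$ bits give expected regret at most $1$. With slightly less memory, the $\sqrt T$ rate returns.

**Theorem 3.** *There is an absolute constant $c$ with the following property, where now $\iota:=\log(10SAT)$. Let $A\ge3$, $H\ge2$, $S\ge H\iota^c$, $K\ge S^2$ and $M\le\iota^{-c}S^2AH$. For every such agent and every $N$, there are an MDP, an initial distribution and an $N$-covering log on which the expected regret is at least $\iota^{-c}\sqrt{H^2ST}$.*

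The minimax regret without any log is $\tilde\Theta(\sqrt{H^2SAT})$ for large $T$ [2, 7, 21]. So when $A$ is bounded, an unlimited log improves the worst-case regret of such an agent by at most logarithmic factors.

## 4 Proof of the Space Lower Bound

Values are computed from the last step backwards, and our log reveals the steps forwards. Informally, a learner that cannot store a random transition layer advances by one backup per pass. A backup through a layer of width $m$ shrinks the differences between values by about $\sqrt m$. After $p$ passes, differences of size $m^{-p/2}$ therefore remain unresolved.

The learner can store some rows exactly, so the unresolved values are not close to their prior in total variation. We show instead that they are close in Euclidean distance to the values of a surrogate MDP that the learner cannot predict.

**Notation.** Up to and including Proposition 4.3, $\iota$ may be any number at least $\log(10SAH)$. "With high probability" means with probability at least $1-e^{-2\iota}$. For a vector $u$, let $\operatorname{avg}u$ be the mean of its entries and $\|u\|$ their *root mean square*.

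The actions are $0,\dots,A-1$, and action $0$ is called *idle*. A *block* consists of $2m$ states $y^+,y^-$, for $y\in[m]$. A *layer* $B$ assigns to each state $x$ of a block and each $a\ne0$ a vector $B_{x,a}\in\{\pm1\}^m$, and sets $B_{x,0}=0$. It is *uniform* if these signs are independent and fair. For $z\in\mathbb R^m$, define

$$q_{x,a}(B,z)=\frac{\langle B_{x,a},z\rangle}{\sqrt m},\qquad f_x(B,z)=\max_aq_{x,a},\qquad F(B,z)_y=\frac{f_{y^+}-f_{y^-}}2 .$$

For a map $\alpha$ from states to actions, let $D^\alpha_x(B,z)=f_x-q_{x,\alpha(x)}$.

**The hard instance.** Take integers $d\ge1$ and $1\le G\le H$ with $m=dG\le(S-1)/2$, and take $\gamma\in(0,1]$. Form $\lfloor(S-1)/(2m)\rfloor$ blocks. Their states, at least $S/3$ in total, are called *live*. The remaining states are absorbing and pay reward $1$ at each step. Split $[m]$ into $G$ groups of size $d$.

An episode begins with $J=\max\{1,\lfloor H/(2p+2)\rfloor\}\ge H/(8p)$ *rounds* of $p+1$ steps each. Unless specified below, an action at a live state pays $0$ and moves to a uniform state of the same block. Each pair of a round and a block is a *unit*. Every unit has the following parameters, all drawn independently.

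- Step $i\le p$ has a uniform layer $B_i$. Action $a$ moves from $x$ to $y^\pm$ with probability $(1\pm\gamma B_{i,x,a}(y))/(2m)$.
- Step $p+1$ has a uniformly random group $g$ and fair signs $(v_y)_{y\in g}$. The states $y^{v_y}$ with $y\in g$ are *winning*. A non-idle action at a winning state moves to an absorbing state with probability $G/H$, and otherwise to a uniform state of the block. If $H<2p+2$, it instead pays reward $1$ and there is no absorption.

Under any policy, the index $y$ at step $p+1$ is uniform. Each round therefore absorbs with probability at most $1/H$, and all rounds together with probability at most $1/4$.

Let $\kappa$ be the advantage of a non-idle action at a winning state. If $H\ge2p+2$, every round ends at a step $h\le H/2$, so $\kappa\ge\frac GH\cdot\frac34(H-h)\ge\frac38G$. Otherwise $\kappa=1$. In both cases $\kappa\ge G/(2p+2)$.

Within a unit, let $z_{p+1}$ equal $\sqrt G\,v_y$ on $g$ and $0$ elsewhere, so that $\|z_{p+1}\|=1$. Let $z_i=F(B_i,z_{i+1})$.

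Call $\big((V(y^+)-V(y^-))/2\big)_y$ the *odd part* of a value function $V$. At step $p+1$, the odd part of $V^\star$ is $\frac{\kappa}{2\sqrt G}z_{p+1}$. If it is $\lambda z_{i+1}$ at step $i+1$, then $Q^\star$ at step $i$ equals a constant plus $\frac{\gamma\lambda}{\sqrt m}q_{x,a}(B_i,z_{i+1})$. The odd part at step $i$ is then $\frac{\gamma\lambda}{\sqrt m}z_i$. Hence, at the first step of the unit,

$$\Delta(x,\alpha(x))=\frac{\kappa}{2\sqrt G}\Big(\frac\gamma{\sqrt m}\Big)^pD^\alpha_x(B_1,z_2).\tag{4.1}$$

**The log.** The log has segments $1,\dots,p+1$, in this order. An episode of segment $i$ starts at a uniformly random state, plays uniformly at the steps $h\equiv i\pmod{p+1}$, and idles at all other steps. The segment ends once every triple with $h\equiv i$ has occurred $N$ times. The log is thus $N$-covering. The idle action involves no hidden parameter, so segment $i$ depends only on the parameters of step $i$ of the units.

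We view this as a game. The input $X_i$ of player $i$ consists of those parameters, segment $i$, and private coins, and the inputs are independent. The players broadcast messages in the order $1,\dots,p+1$, for $p$ passes. At its last turn, player $p+1$ outputs a policy $\hat\pi$. A $p$-pass learner gives such a protocol, with its memory states as the messages.

For $i\le p$, let $\Pi_i$ be the transcript up to and including the message of player $i$ in pass $p+1-i$. Let $\mathbf B_i$ collect the layers $B_i$ of all units.

### 4.1 Proof Details

We need two lemmas about a single layer, both proved in Appendix A. Call $z\neq0$ *spread* if $\max_y|z_y|\le\iota^{-c_0}\sqrt m\,\|z\|$, where $c_0$ is a large absolute constant.

For uniform $w\in\{\pm1\}^m$, let $\theta(z)$ be the least $t\ge0$ with $\Pr[\langle w,z\rangle/\sqrt m>t]\le8\iota/A$. It depends only on the magnitudes $|z_y|$. Put $\bar q_{x,a}=\max\{q_{x,a},\theta(z)\}$, and define $\bar f$ and $\bar D^\alpha$ from $\bar q$ as before. Then $0\le\bar D^\alpha\le D^\alpha$.

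**Lemma 4.1** (one random layer). *Let $B$ be uniform, and let $m$ exceed a sufficiently large absolute power of $\iota$. Each of the following holds with high probability.*

(a) *For all $z,z',\alpha$, both $\|F(B,z)-F(B,z')\|$ and $\|D^\alpha(B,z)-D^\alpha(B,z')\|$ are at most $C\sqrt\iota\,\|z-z'\|$.*

(b) *For a fixed spread $z$, the vector $F(B,z)$ is spread and $\|F(B,z)\|\ge\|z\|/(C\sqrt\iota)$.*

(c) *For a fixed spread $z$ and a fixed $\alpha$, we have $\operatorname{avg}\bar D^\alpha(B,z)\ge\|z\|/(C\sqrt\iota)$.*

The next lemma says that changing a small fraction of a layer, without knowing the signs of $z$, barely changes the backup. It loses no factor of $A$, which is what gives Theorem 1 its linear dependence on $A$.

**Lemma 4.2** (changing a layer). *Let $B,\tilde B,z$ be random and satisfy the following.*

(i) *Each of $B$ and $\tilde B$, taken separately, is uniform and independent of $z$.*

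(ii) *Given $(B,\tilde B)$, the law of $z$ is invariant under sign changes of coordinates, and each $z_y^2/\sum_{y'}z_{y'}^2$ has mean at most $1/m$, where $0/0=0$.*

(iii) *The expected fraction of signs in which $B$ and $\tilde B$ differ is at most $\delta$.*

*Then with probability at least $1-1/(10p)$, for all $\alpha$, both $\|F(B,z)-F(\tilde B,z)\|$ and $\|\bar D^\alpha(B,z)-\bar D^\alpha(\tilde B,z)\|$ are at most $C\iota\sqrt{p\delta}\,\|z\|$.*

We now show that a protocol which reveals little information about the layers must output a poor policy.

**Proposition 4.3.** *There is an absolute constant $c_1$ with the following property. If $d\ge\iota^{c_1}$ and $I(\mathbf B_i;\Pi_i)\le\iota^{-c_1p}SAHm$ for all $i\le p$, then for a uniformly random live state $x_1$,*
$$\mathbb E\big[V^\star_1(x_1)-V^{\hat\pi}_1(x_1)\big]\ \ge\ \iota^{-c_1p}H\sqrt G\,(\gamma/\sqrt m)^p .$$

*Proof.* **Surrogate layers.** Marton's inequality [12] states that any law $\nu$ on $\{\pm1\}^L$ can be coupled with the uniform law so that the expected fraction of differing coordinates is at most $\sqrt{\mathrm{KL}(\nu\,\|\,\mathrm{unif})/(2L)}$.

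Apply it to the law of $\mathbf B_i$ given $\Pi_i$, for which $L\ge SAHm/(48p)$. This gives $\tilde{\mathbf B}_i$, a function of $\mathbf B_i$, $\Pi_i$ and fresh randomness $\xi_i$, that is uniform given $\Pi_i$. By Jensen's inequality, it differs from $\mathbf B_i$ in an expected fraction of at most

$$\delta:=\sqrt{24p\,\iota^{-c_1p}}.$$

**Independence.** The set of inputs that produce a given transcript is a product set, so the inputs remain independent given $\Pi_i$. Therefore $\tilde{\mathbf B}_i$ is uniform and independent of

$$\mathcal G_i:=\sigma\big(\Pi_i,\ (X_l,\xi_l)_{l\ne i}\big).$$

The following are $\mathcal G_i$-measurable:

- $\tilde{\mathbf B}_l$ for $l>i$, because $\Pi_l$ is a prefix of $\Pi_i$;
- $\tilde{\mathbf B}_{i-1}$ when $i>1$, because player $i$ does not speak between the end of $\Pi_i$ and the end of $\Pi_{i-1}$;
- the output $\hat\pi$ when $i=1$, because player $1$ does not speak after $\Pi_1$.

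Choose a unit uniformly at random, and let $\alpha$ be the restriction of $\hat\pi$ to its first step. In this unit, set $\tilde z_{p+1}=z_{p+1}$ and $\tilde z_i=F(\tilde B_i,\tilde z_{i+1})$. Then $\tilde B_i$ is independent of $\tilde z_{i+1}$, and $\tilde B_1$ is independent of $(\tilde z_2,\alpha)$.

We check that $(B_i,\tilde B_i,\tilde z_{i+1})$ satisfies the hypotheses of Lemma 4.2.

- For (i), each entry of the list $B_i,z_{p+1},\tilde B_p,\dots,\tilde B_{i+1}$ is independent of the entries before it. Hence $B_i$ is also independent of $\tilde z_{i+1}$.
- For (ii) with $i<p$, condition on the unit and on $\mathcal G_{i+1}$. This fixes $B_i$, $\tilde B_i$ and $\tilde z_{i+2}$, while $\tilde B_{i+1}$ stays uniform. The coordinates of $\tilde z_{i+1}$ are then independent, identically distributed and symmetric.
- For (ii) with $i=p$, player $p+1$ has not spoken in $\Pi_p$. So $z_{p+1}$ is independent of $(B_p,\tilde B_p)$, and its law has both required properties.
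- Condition (iii) holds because the unit is uniformly random.

**Error propagation.** For every $i\le p$, apply Lemma 4.1(a) to $B_i$, Lemma 4.1(b) to $(\tilde B_i,\tilde z_{i+1})$, and Lemma 4.2. Also apply Lemma 4.1(c) to $(\tilde B_1,\tilde z_2,\alpha)$. The vector $z_{p+1}$ is spread because $d\ge\iota^{c_1}$, and part (b) passes this property from each $\tilde z_{i+1}$ to $\tilde z_i$. By a union bound, all the conclusions hold together with probability at least $1/2$.

On this event, $\|\tilde z_2\|\ge(C\sqrt\iota)^{-(p-1)}$. Let $e_i=\|z_i-\tilde z_i\|/\|\tilde z_i\|$, so that $e_{p+1}=0$. The triangle inequality through $F(B_i,\tilde z_{i+1})$ gives

$$e_i\le C\iota\,e_{i+1}+C\iota^{3/2}\sqrt{p\delta}.$$

Hence $e_2\le\iota^{Cp}\sqrt\delta$, where $C$ does not depend on $c_1$.

Now replace $z_2$ by $\tilde z_2$, then $D^\alpha$ by $\bar D^\alpha$, and then $B_1$ by $\tilde B_1$. For $c_1$ large enough, this yields

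$$\operatorname{avg}D^\alpha(B_1,z_2)\ \ge\ \Big(\frac1{C\sqrt\iota}-C\sqrt\iota\,e_2-C\iota\sqrt{p\delta}\Big)\|\tilde z_2\|\ \ge\ \frac12(C\sqrt\iota)^{-p}.$$

Since $D^\alpha\ge0$ always, the expectation of the left side is at least $\frac14(C\sqrt\iota)^{-p}$.

**Summing over rounds.** From a uniform start in any block, each round begins at a live state with probability at least $3/4$, and that state is then uniform in the block. By (2.1) and (4.1), the expected suboptimality is at least

$$\frac{3J}4\cdot\frac{\sqrt G}{4p+4}\Big(\frac\gamma{\sqrt m}\Big)^p\cdot\frac14(C\sqrt\iota)^{-p}.$$

Since $J\ge H/(8p)$, this proves the claim for large $c_1$. □

*Proof of Theorem 1.* Take $\gamma=1$ and define

$$d_0=\lceil\iota^{c_1}\rceil,\qquad m'=\iota^{-2c_1-2}m_p,\qquad m_0=\min\{(S-1)/2,\,m'\}.$$

For $c$ large, the hypotheses give $m_0\ge d_0$ and $m'\ge Hd_0$. Choose $G=\min\{H,\lfloor m_0/d_0\rfloor\}$ and $d=\lfloor m_0/G\rfloor$. Then $m_0/2\le m\le m_0$, and

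$$d_0\le d\le\max\{m_0/H,\,2d_0\}\le2m'/H.$$

The square of the bound in Proposition 4.3 is therefore

$$\frac{\iota^{-2c_1p}H^2}{d\,m^{p-1}}\ \ge\ \frac{\iota^{-2c_1p}H^3}{2(m')^p}\ =\ \frac{\iota^{2p}\varepsilon^2}2\ >\ \varepsilon^2 .$$

So an $\varepsilon$-accurate learner must violate the information hypothesis of the proposition. Its whole transcript has at most $p(p+1)M$ bits, which forces $p(p+1)M>\iota^{-c_1p}SAHm$. Substituting $m\ge m_0/2$ completes the proof. □

# Appendix

## A Proofs of Lemmas 4.1 and 4.2

Both proofs use the fact that a change in $F$ is no larger in norm than the corresponding change in $f$. This holds because $((s-t)/2)^2\le(s^2+t^2)/2$.

*Proof of Lemma 4.1.* **(a)** For a fixed map $\beta$ from states to actions, the $2m\times m$ matrix with rows $B_{x,\beta(x)}$ has independent, centered entries bounded by $1$. Its operator norm therefore exceeds $C(\sqrt m+t)$ with probability at most $2e^{-t^2}$ [20, Theorem 4.4.5].

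Take $t^2=2m\log A+3\iota$ and a union bound over the $A^{2m}$ maps. With high probability, all these operator norms are at most $C\sqrt{m\iota}$. Choosing $\beta(x)$ to maximize $|q_{x,a}(B,z-z')|$ shows that

$$\Big\|\big(\max_a|q_{x,a}(B,z)-q_{x,a}(B,z')|\big)_x\Big\|\le C\sqrt\iota\,\|z-z'\|.$$

Coordinatewise, this vector bounds the change in $f$, and twice this vector bounds the change in $D^\alpha$.

**Two tail estimates.** Let $\bar\Phi$ be the standard normal tail. We use the following form of the Cramér–Feller theorem [4]. If $X$ has variance $1$ and is a sum of independent centered variables bounded by $\lambda$, then $\Pr[X>t]/\bar\Phi(t)\in[1/2,2]$ whenever $t>0$ and $\lambda(1+t)^3\le1/C$.

Define $u>0$ by $\bar\Phi(u)=1/A$, and let $u'=u+1/\sqrt\iota$. Then $u'\le2\sqrt\iota$. The normal hazard rate at $t\ge0$ is at most $t+1$, so $\bar\Phi(u')\ge e^{-3}/A$.

For spread $z$ and $a\ne0$, the theorem applies to $q_{x,a}/\|z\|$ with $\lambda=\iota^{-c_0}$. It gives

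$$\Pr\big[q_{x,a}>u\|z\|\big]\le\frac2A,\qquad\Pr\big[q_{x,a}>u'\|z\|\big]\ge\frac{e^{-3}}{2A}.\tag{A.1}$$

In particular, $\theta(z)\le u\|z\|$.

**(b)** By (A.1) and $A\ge3$, the event that $f_{y^+}>u'\|z\|$ and $f_{y^-}\le u\|z\|$ has probability bounded below by a positive constant. On this event, $F_y\ge\|z\|/(2\sqrt\iota)$. These events are independent across $y$, so a Chernoff bound gives $\|F\|\ge\|z\|/(C\sqrt\iota)$.

Hoeffding's inequality and a union bound give $\max_y|F_y|\le C\sqrt\iota\|z\|$. With high probability both bounds hold, and then $\max_y|F_y|\le C\iota\|F\|$. Thus $F$ is spread once $m\ge C\iota^{2c_0+2}$.

**(c)** By (A.1) and $A\ge3$, with at least a positive constant probability we have $q_{x,\alpha(x)}\le u\|z\|$, while some other action has $q_{x,a}>u'\|z\|$. Since $\theta(z)\le u\|z\|$, this implies $\bar D^\alpha_x\ge\|z\|/\sqrt\iota$. These events are independent across $x$, and a Chernoff bound finishes the proof. □

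*Proof of Lemma 4.2.* For $a\neq0$, write $q_{x,a}$ and $q'_{x,a}$ for the values under $B$ and $\tilde B$. Define

$$w_{x,a}=\sum_{y:\,B_{x,a}(y)\ne\tilde B_{x,a}(y)}z_y^2\Big/\sum_yz_y^2,\qquad Z=\frac1{2m}\sum_{x}\sum_{a\ne0}w_{x,a}\,\mathbb I\big[\max\{q_{x,a},q'_{x,a}\}>\theta(z)\big].$$

Condition on $B$, $\tilde B$ and the magnitudes $|z_y|$. By (ii), the signs of $z$ are independent and fair, which has two consequences.

First, Hoeffding's inequality shows that, with high probability, $(q_{x,a}-q'_{x,a})^2\le C\iota\,w_{x,a}\|z\|^2$ for all $x,a$.

Second, each of $q_{x,a}$ and $q'_{x,a}$ has exactly the law that defines $\theta(z)$. Each indicator in $Z$ therefore has conditional mean at most $16\iota/A$. By (ii) and (iii), the average of $\mathbb Ew_{x,a}$ over all rows is at most $\delta$. Hence $\mathbb EZ\le16\iota\delta$, and Markov's inequality gives $Z\le320p\iota\delta$ with probability at least $1-1/(20p)$.

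The truncated values agree unless $q_{x,a}$ or $q'_{x,a}$ exceeds $\theta(z)$. On the two events above, we thus have

$$\frac1{2m}\sum_x\max_a\big(\bar q_{x,a}(B,z)-\bar q_{x,a}(\tilde B,z)\big)^2\le C\iota Z\|z\|^2\le C\iota^2p\delta\,\|z\|^2 .$$

This proves the claimed bound for $\bar D^\alpha$, and the same bound for $\bar f$.

It remains to show that $f=\bar f$ for both layers with high probability. If $\theta(z)=0$, the idle action guarantees this. Otherwise, by (i) and the minimality of $\theta(z)$, the non-idle actions reach $\theta(z)$ independently given $z$, each with probability at least $8\iota/A$. So $\Pr[f_x<\theta(z)]\le e^{-4\iota}$, and a union bound over $x$ applies.

The total failure probability is at most $1/(20p)+3e^{-2\iota}\le1/(10p)$. □

## B Proof for Algorithm 1

**Notation.** For a policy $\pi$ and a start $(x,h)$, write $\langle u\rangle=\mathbb E_\pi[\sum_{h'\ge h}u_{h'}(x_{h'},a_{h'})\mid x_h=x]$. For a table $Q$ with $V_h=\max_aQ_h$ and $V_{H+1}=0$, define

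$$W=V-V^\star,\qquad e_h=Q_h-r_h-\mathbb P_hV_{h+1},\qquad R=\max_{\pi,x,h}\langle2|e|-\Delta\rangle\ \ge0 .$$

We write $\mathbb VW$ for the sequence $(\mathbb V_hW_{h+1})_h$.

**Lemma B.1.** *We have $|W|\le R$, and the greedy policy of $Q$ is $2R$-optimal from every state. For every policy and every start, $\langle\mathbb VW\rangle\le3(R+\langle\Delta\rangle)^2$.*

*Proof.* By the definitions,

$$W_h(x)=\max_a\,(e_h-\Delta_h+\mathbb P_hW_{h+1})(x,a),\tag{B.1}$$

and the greedy action attains the maximum. Hence $W_h(x)=\max_\pi\langle e-\Delta\rangle\le R$. Taking an optimal policy in this maximum gives $W_h(x)\ge-R/2$.

For every policy, $\langle|e|\rangle\le(R+\langle\Delta\rangle)/2$. For the greedy policy this gives $-R/2\le\langle e-\Delta\rangle\le(R-\langle\Delta\rangle)/2$, so $\langle\Delta\rangle\le2R$.

Finally, let $Y=R-W\in[0,2R]$. By (B.1), $Y_h\le\mathbb P_hY_{h+1}+|e_h|+\Delta_h$ for every action. Thus $Y_h^2-(\mathbb P_hY_{h+1})^2\le4R(|e_h|+\Delta_h)$. Telescoping $Y^2$ along the episode, with $Y_{H+1}=R$, gives

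$$\langle\mathbb VW\rangle\le R^2+4R\langle|e|+\Delta\rangle\le3R^2+6R\langle\Delta\rangle.\qquad\square$$

*Proof of Theorem 2.* We may draw in advance an independent sequence of next states for each triple, and let the $i$th visit read its $i$th element. The output depends only on these sequences, and not on the order of the log.

Let $W^j,e^j,R_j$ be the quantities of $Q^j$, where $Q^0=0$. Then $W^0=-V^\star$ and $R_0\le2H$. With $\hat{\mathbb P}_n$ and $\hat{\mathbb P}_b$ denoting the two sample averages of pass $j$,

$$e^j_h=(\hat{\mathbb P}_n-\mathbb P_h)(W^{j-1}_{h+1}-W^0_{h+1})+(\hat{\mathbb P}_b-\mathbb P_h)(W^j_{h+1}-W^{j-1}_{h+1}).$$

We round rewards and Q values to a grid fine enough that this identity is off by at most $\varepsilon/(128H)$.

Each $W^i_{h+1}$ depends only on the sequences at steps after $h$, so Bernstein's inequality applies to each of the four terms. With probability at least $1-\varepsilon/(2H)$, for all passes and triples, a term with function $W^i$ and sample size $t\in\{b,n\}$ is at most

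$$C\Big(\sqrt{\iota\,\mathbb V_hW^i_{h+1}/t}+\iota R_i/t\Big)$$

in absolute value.

Sum this along any policy. By Cauchy–Schwarz, Lemma B.1 and $t\ge H\iota$, the expected sum is at most $C\sqrt{H\iota/t}\,(R_i+\langle\Delta\rangle)$. For the term with $W^0$ and $t=n$, we use $R_0+\langle\Delta\rangle\le3H$. For $c$ large enough, we obtain

$$\langle|e^j|\rangle\le\frac\varepsilon{64}+\rho\,\big(R_j+R_{j-1}+\langle\Delta\rangle\big),\qquad\rho:=\frac1{64}\Big(\frac\varepsilon H\Big)^{1/p}.$$

It follows that $R_j\le\varepsilon/32+2\rho(R_j+R_{j-1})$, and so $R_j\le\varepsilon/16+4\rho R_{j-1}$. Iterating gives

$$R_p\le\varepsilon/15+2H(4\rho)^p\le\varepsilon/4.$$

By Lemma B.1, the output is $\varepsilon/2$-optimal from every state. The failure event adds at most $\varepsilon/2$ to the expectation.

On the good event, all table entries are at most $11H$ in absolute value, and the algorithm may give up otherwise. Counters stop at $pn$. Every stored number thus takes $O(\iota)$ bits, and each histogram has at most $\min\{S,b\}$ nonzero entries. Since $H(H/\varepsilon)^{2/p}=H^{1-1/p}m_p$, the bound on $M_p$ follows.

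With $H$ passes, let pass $j$ compute $Q_h=r_h+\hat{\mathbb P}_nV_{h+1}$ for $h=H+1-j$, using the first $n$ visits to each triple. This needs no buffer. It produces the table of Algorithm 1 with $p=1$ and $b=n$, so $M_H=O(\iota SAH)$. □

## C Proof of the Regret Lower Bound

*Proof of Theorem 3.* Use the instance of Section 4 with

$$p=1,\qquad G=H,\qquad d=\Big\lfloor\frac{S-1}{2H}\Big\rfloor,\qquad\gamma^2=\frac{\iota^{-c_1}S^2}{100K}.$$

Then $S/6\le m\le S$, $d\ge\iota^{c_1}$ and $\gamma\le1$. The agent's own episodes start at independent, uniformly random live states.

Player 1 sends the agent's memory state, together with a table of $\lceil6K/S\rceil$ fresh next states for each triple governed by $\mathbf B_1$. The law of each such sample has KL divergence at most $\gamma^2$ from the uniform law on its block. For $c$ large, it follows that

$$I(\mathbf B_1;\Pi_1)\le M+SAH\cdot\frac{7K}S\gamma^2\le\iota^{-c_1}SAHm .$$

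Player 2 finishes reading the log and then simulates the agent's $K$ episodes. It uses the table for the transitions governed by $\mathbf B_1$, and its own input for the others. It outputs the policy of a uniformly random episode, or an arbitrary policy if the table runs out.

Whatever the agent does, an episode begins a given round at a given live state with conditional probability at most $3/S$. By a Chernoff bound, the table runs out with probability at most $SHe^{-K/S}\le SHe^{-S}\le1/(HK)$. Outside that event the simulation is exact.

Proposition 4.3 now shows that the expected regret, averaged over the instance, is at least

$$K\iota^{-c_1}H^{3/2}\frac{\gamma}{\sqrt m}-1\ \ge\ \frac1{10}\iota^{-3c_1/2}\sqrt{H^2ST}-1\ \ge\ \iota^{-c}\sqrt{H^2ST}$$

for $c$ large enough. Some fixed instance therefore has at least this expected regret. □
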